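# Upgrading a 2-Microaggregation to k-Anonymity: Tight Bounds on the Information Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2-microaggregation, records are grouped into pairs and triples and replaced by their group centroids. If groups of at least $k$ records are required later, it may be possible to form them only by merging the existing groups. We ask how much information this costs. Starting from an optimal 2-microaggregation, we compare the least within-groups sum of squares reachable by merging with that of an optimal $k$-microaggregation. The worst-case ratio is $\Theta(\sqrt k)$ if $k$ is a multiple of 6, and $\Theta(k)$ otherwise. The upper bounds hold in every dimension and the lower bounds already hold for univariate data. If the merged groups need only $k-2$ records, the worst-case ratio over all dimensions is bounded and tends to $2+\sqrt2$ as $k$ grows. We also determine the order of the loss for any fixed finite set of initial group sizes and any required size between 2 and $k$. The upper bounds come from a polynomial-time algorithm that converts a given $k$-microaggregation into one obtained by merging.

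**Keywords:** Microaggregation, $k$-Anonymity, Statistical disclosure control, Nested clustering, Information loss.

## 1 Introduction

Microaggregation [6, 7] is a masking method in statistical disclosure control. It divides a file into small groups of similar records and publishes, in place of each record, the average of its group. When no group has fewer than $k$ members, the masked attributes are $k$-anonymous [14, 10].

Let $\mathbf X$ consist of $n$ records in $\mathbb R^p$, some of which may be equal. A *$k$-partition* of $\mathbf X$ is a partition into groups of size at least $k$. Writing $c(G)$ for the centroid of a group $G$, the information loss of a partition $P$ is

$$SSE(P)=\sum_{G\in P}SSE(G),\qquad SSE(G)=\sum_{x\in G}\|x-c(G)\|^2 .$$

We denote by $OPT_k$ the least $SSE$ of a $k$-partition. It is attained with group sizes from $k$ to $2k-1$ [7]. Computing it is NP-hard for multivariate data [13], and an $O(k^3)$-approximation is given in [9].

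Domingo-Ferrer and Sebé [8] made the case for $k=2$. Their algorithm 2-$\mu$-Approx finds a partition into pairs and triples whose $SSE$ is at most $2\cdot OPT_2$. They also warned that a larger $k$ is needed if there are outliers, or intruders who have contributed records to the file.

A data protector may discover this need only after choosing $k=2$. Suppose that the 2-microaggregated file has been handed to some users, and that a second file can be linked to it record by record, for instance through unmasked attributes. Anyone holding both files can intersect the two partitions, as in the composition attacks of [11]. Splitting a pair or a triple always leaves one record alone. Hence the intersection is a 2-partition only if every new group is a union of old groups.

### 1.1 Contribution and plan of this paper

We ask how much is lost by reaching $k$-anonymity in this way rather than directly. We have not found this question in the literature.

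We call the groups of the first partition $P$ *blocks*. An *$h$-upgrade* of $P$ is an $h$-partition whose groups are unions of blocks, and $U_h(P)$ is the least $SSE$ of an $h$-upgrade. Throughout, $2\le h\le k\le n$. Let $\pi(h,k)$ be the least number such that

$$U_h(P)\le \pi(h,k)\cdot OPT_k$$

for every dataset, in any dimension, and every optimal 2-partition $P$ into pairs and triples. The main case is $h=k$. Smaller values of $h$ show what is gained by accepting slightly smaller groups.

Table 1 gives the answer. In its last row, $\pi(h,k)$ tends to $2+\sqrt2$ as $h$ grows.

**Table 1.** Order of the worst-case loss $\pi(h,k)$

| | $k\equiv0 \pmod 6$ | $k\equiv1,3,4\pmod 6$ | $k\equiv2,5\pmod 6$ |
|---|---|---|---|
| $h=k$ | $\Theta(\sqrt k)$ | $\Theta(k)$ | $\Theta(k)$ |
| $h=k-1$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(k)$ |
| $h\le k-2$ | $\Theta(1)$ | $\Theta(1)$ | $\Theta(1)$ |

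The orders are the same when $P$ is the output of 2-$\mu$-Approx. No 2-microaggregation algorithm with a finite approximation ratio avoids the lower bounds, even if it knows $h$ and $k$ in advance.

The table is a special case of a general classification. Fix a finite nonempty set $S$ of positive integers, and call $P$ an *$S$-partition* if all its block sizes lie in $S$. Let $\rho_S(h,k)$ be the least number such that

$$U_h(P)\le\rho_S(h,k)\,\bigl(SSE(P)+OPT_k\bigr)$$

for every dataset and every $S$-partition $P$. Put $I=\{h,\dots,k\}$ and consider two conditions:

- **(C1)** Every $s\in S$ has a multiple in $I$.
- **(C2)** Whenever $k$ is the only multiple of some $s\in S$ in $I$, every $t\in S$ is congruent modulo $s$ to a member of $I$.

We prove that $\rho_S(h,k)=\Theta(\varphi)$, where

$$\varphi=\begin{cases}k&\text{if (C1) fails,}\\ \sqrt k&\text{if (C1) holds and (C2) fails,}\\ 1&\text{if both hold.}\end{cases}$$

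Here and below, hidden constants depend only on $S$.

The closest earlier work concerns nested solutions of other clustering problems. Lin, Nagarajan, Rajaraman and Williamson [12] showed that, for objectives such as $k$-median, a clustering can be coarsened to the number of clusters of a second clustering at a constant times their combined cost. Arutyunova and Röglin [2] study the price of entire hierarchies. Arutyunova and Schmidt [3] apply nesting under minimum cluster sizes, using the fact that merging preserves a size bound that already holds. In our problem merging must establish a new size bound, and the constant factor of [12] is no longer available in general.

Section 2 collects known rounding and ordering techniques in the form we need. Section 3 describes the upgrading algorithm, and Section 4 derives the upper bounds from it. The matching lower bounds are in Section 5. Section 6 concludes.

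## 2 Background: rounding and ordering

For any group $G$ and any point $q$, we have the standard identities

$$\sum_{x\in G}\|x-q\|^2=SSE(G)+|G|\,\|c(G)-q\|^2, \tag{1}$$

$$SSE(G)=\frac1{|G|}\sum_{\{x,x'\}\subseteq G}\|x-x'\|^2 . \tag{2}$$

Fix an $S$-partition $P$, let $m=\max S$, and write $\bar x$ for the centroid of the block containing $x$. Let $Q=\{G_1,\dots,G_L\}$ be a $k$-partition and put $q_i=c(G_i)$.

A *labeling* is a map $f:\mathbf X\to\{1,\dots,L\}$. Its *classes* are the nonempty sets $f^{-1}(i)$. Define

$$D(f)^2=\sum_x\|\bar x-q_{f(x)}\|^2,\qquad \Delta(f,g)^2=\sum_x\|q_{f(x)}-q_{g(x)}\|^2 .$$

Let $f_0$ give label $i$ to the records of $G_i$. The triangle inequality in $\mathbb R^{np}$ yields

$$D(f_0)\le\sqrt{SSE(P)}+\sqrt{SSE(Q)}, \tag{3}$$

$$D(g)\le D(f)+\Delta(f,g). \tag{4}$$

A labeling is *compatible* if it is constant on each block. By (1), the partition $R$ into the classes of a compatible labeling $g$ satisfies

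$$SSE(R)\le\sum_x\|x-q_{g(x)}\|^2=SSE(P)+D(g)^2 . \tag{5}$$

The first lemma makes any labeling compatible. Part i) is a form of the assignment rounding of Shmoys and Tardos [17]; see [4] for rounding with lower bounds on loads.

**Lemma 1.** *Given a labeling $f$, one can find in polynomial time a compatible labeling $g$ with $D(g)\le D(f)$ and either prescribed one of the following properties:*

*i) $g$ uses only labels used by $f$, and $|g^{-1}(i)|\ge|f^{-1}(i)|-(m-1)$ for every $i$;*

*ii) for every $i$, the numbers of records with label at most $i$ under $f$ and under $g$ differ by at most $m^2$.*

**Proof:** A family of sets is *laminar* if any two members are nested or disjoint. The incidence matrix of a union of two laminar families is totally unimodular [15, Chapter 41].

For a block $B$, put $y^f(B,i)=|B\cap f^{-1}(i)|/|B|$. Given a laminar family $\mathcal A$ of sets of pairs $(B,i)$, minimize $\sum_{B,i}y(B,i)\,|B|\,\|c(B)-q_i\|^2$ subject to

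$$y\ge0,\qquad \sum_i y(B,i)=1\ \ (B\in P),\qquad \lfloor y^f(A)\rfloor\le y(A)\le\lceil y^f(A)\rceil\ \ (A\in\mathcal A),$$

where $y(A)$ denotes the sum over $A$. The vector $y^f$ is feasible and has value $D(f)^2$. An optimal vertex $y$ is integral, so it describes a compatible labeling $g$ with $D(g)\le D(f)$.

For i), take the sets $A_{i,t}=\{(B,i):|B|\ge t\}$ with $1\le t\le m$. Then

$$|g^{-1}(i)|=\sum_t y(A_{i,t})>\sum_t y^f(A_{i,t})-m=|f^{-1}(i)|-m .$$

If $f$ does not use label $i$, the constraint on $A_{i,1}$ prevents $g$ from using it.

For ii), take the sets $\{(B,j):j\le i,\ |B|=t\}$. Blocks of size $t$ contribute less than $t$ to the difference, and $\sum_{t\in S}t\le m^2$. □

Call two groups of $Q$ *adjacent* if some block meets both. The records in a connected component of this relation form a union of blocks, so each component can be treated as a separate dataset. The next lemma orders a component by Sekanina's tree traversal [16], which Andreae and Bandelt [1] used for tours under relaxed triangle inequalities.

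**Lemma 2.** *If there is only one component, the groups of $Q$ can be numbered in polynomial time so that*

$$W:=\sum_{i=1}^{L-1}\|q_i-q_{i+1}\|^2\le24\,D(f_0)^2 .$$

**Proof:** For each block $B$, consider the groups meeting $B$. Join the one whose centroid is nearest to $c(B)$ to each of the others. The edge to $G_i$ has squared length at most $4\|c(B)-q_i\|^2$, which we charge to a record of $B\cap G_i$. The resulting graph is connected, so it has a spanning tree whose squared edge lengths sum to at most $4D(f_0)^2$.

Walk around the tree depth-first. List vertices of even depth at their first visit and vertices of odd depth at their last visit. Whenever the walk reaches a vertex of odd depth, either that vertex or the next one is listed. Consecutive listings are therefore at most three steps apart. The walk uses each edge twice, so Cauchy–Schwarz gives $W\le3\cdot2\cdot4D(f_0)^2$. □

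With this numbering, *link $i$* joins $q_i$ to $q_{i+1}$. In passing from $f$ to $g$, a record *crosses* link $i$ if exactly one of its two labels is at most $i$. If no label changes by more than $\lambda$ and no link is crossed by more than $\nu$ records, Cauchy–Schwarz gives

$$\Delta(f,g)^2\le\lambda\nu W . \tag{6}$$

## 3 An algorithm for upgrading

Rounding $f_0$ may leave a group up to $m-1$ records short of $k$. The algorithm has three remedies. It can merge neighboring groups everywhere. It can give up about one group in $\sqrt k$ and shift the surplus to the others. Or it can keep all groups and choose their blocks so that the sizes come out right.

Put $M=\operatorname{lcm}S$, $k_0=mM+16m^2$ and $r=\lceil\sqrt k\rceil$. A *run* is an interval of consecutive labels.

**Algorithm 1 ($\mu$-Upgrade).** *The input is an $S$-partition $P$, a $k$-partition $Q$ and the required size $h$.*

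1. *Split groups of $Q$ until all sizes lie between $k$ and $2k-1$. This does not increase $SSE(Q)$.*
2. *If $k-h\ge m-1$, round $f_0$ by Lemma 1 i) and return the classes.*
3. *Otherwise process each component separately. Number its groups $G_1,\dots,G_L$ by Lemma 2 and apply the first case that fits.*

   (a) *If (C1) fails or $k<k_0$, cut $\{1,\dots,L\}$ into runs of $m$ to $2m-1$ labels, or take a single run if $L<m$. Give each record the first label of its run. Round by Lemma 1 i).*

   (b) *If (C2) fails and $L\ge r$, cut $\{1,\dots,L\}$ into runs of $r$ to $2r-1$ labels. In each run $\{u,\dots,v\}$, choose a shortest link $j$ with $u\le j<v$, and relabel as follows:*
   - *for $u\le i<j$, give label $i$ to $m(i-u+1)$ records of $G_{i+1}$;*
   - *for $j+1<i\le v$, give label $i$ to $m(v-i+1)$ records of $G_{i-1}$;*
   - *give label $j$ to the remaining records of $G_{j+1}$.*

   *Then round by Lemma 1 i).*

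   (c) *In all other cases, run Algorithm 2.*
4. *Return the classes obtained in all components.*

In Algorithm 2, a *bundle* is a set of $M/t$ blocks of one size $t$. Every bundle has $M$ records, so adding one to a group preserves its size modulo every member of $S$. The notation $|R_i|$ counts records.

**Algorithm 2 (Sweep)**

1. *For every $i<L$, give label $i$ to $mM+m^2$ records of $G_{i+1}$. Round by Lemma 1 ii), and call the resulting label of a block its* home.
2. *Start with an empty queue and $e_0=0$. For $i=1,\dots,L-1$, build a group $R_i$ as follows. Blocks placed in $R_i$ leave the queue.*

   (a) *Append the blocks with home $i$ to the queue, and put $\beta_i=|G_i|+e_{i-1}$. Let $B$ be the first block in the queue. Let $s$ be a block size accounting for the most records in the queue.*

   (b) *If some $z\in\{h,\dots,\beta_i\}$ is congruent to $|B|$ modulo $s$, take the least such $z$, start $R_i$ with $B$, and call round $i$* successful. *Otherwise let $z$ be the least multiple of $s$ in $I$, and start with $R_i$ empty.*

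   (c) *Add fewer than $M/s$ blocks of size $s$ from the queue, so that $|R_i|\equiv z\pmod M$.*

   (d) *While $|R_i|<\max(z,\beta_i-2M)$, add a bundle from the queue.*

   (e) *Put $e_i=\beta_i-|R_i|$.*
3. *Let $R_L$ consist of all unused blocks. Give the records of each $R_i$ label $i$.*

## 4 The upper bounds

We analyze the three cases of Step 3 on a single component and then combine them.

**Lemma 3.** *Step 3(a) yields a compatible labeling $g$ whose classes have at least $k$ records, with $D(g)^2=O(k)\,D(f_0)^2$.*

**Proof:** If $L<m$, the only class is the whole component. Otherwise every class has at least $mk\ge k+m-1$ records before rounding, hence at least $k$ afterwards. The relabeling satisfies (6) with $\lambda=2m$ and $\nu=4mk$. The bound follows from (4) and Lemmas 1 and 2. □

**Lemma 4.** *Step 3(b) yields a compatible labeling $g$ whose classes have at least $k$ records, with $D(g)^2=O(\sqrt k)\,D(f_0)^2$.*

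**Proof:** Since $k\ge16m^2$, we have $2rm\le k$. Each group therefore contains the records requested from it.

In a run, every label other than $j$ and $j+1$ gains exactly $m$ records. Label $j+1$ disappears, and label $j$ has at least $2k-m(2r-3)\ge k+m$ records. All classes thus have at least $k$ records after rounding.

Let $f$ be the labeling before rounding. From $f_0$ to $f$, labels change by at most one. A chosen link is crossed by fewer than $2k$ records, and any other link by at most $2rm$. Each chosen link is the shortest of at least $r-1$ links in its run. Hence

$$\Delta(f_0,f)^2\le\Bigl(2rm+\frac{2k}{r-1}\Bigr)W=O(\sqrt k)\,W .$$

Apply (4) and Lemmas 1 and 2. □

**Lemma 5.** *In Step 3(c), Algorithm 2 is well defined and yields a compatible labeling $g$ whose classes have at least $h$ records. It satisfies $D(g)^2=O(L)\,D(f_0)^2$. If (C2) holds, then $D(g)^2=O(1)\,D(f_0)^2$.*

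**Proof:** In this case (C1) holds, $k\ge k_0$ and $h>k-m\ge M+m$. In particular, Step 1 of Algorithm 2 can be carried out. Let $g_0$ be the labeling by homes. By (4), (6) and Lemma 1,

$$D(g_0)\le D(f_0)+\sqrt{(mM+m^2)W}. \tag{7}$$

Put $N_i=|G_1|+\dots+|G_i|$, and let $H_i$ count the records with home at most $i$. By Lemma 1 ii),

$$N_i+mM\le H_i\le N_i+mM+2m^2\qquad(i<L). \tag{8}$$

Note also that $e_i=N_i-(|R_1|+\dots+|R_i|)$.

i) *Feasibility.* We show by induction that round $i$ can be completed, with $|R_i|\ge h$ and $0\le e_i\le2M$.

Since $e_{i-1}\ge0$, we have $\beta_i\ge k$. By (C1), the number $z$ exists, and $h\le z\le\beta_i$. By (8), the number of records in the queue after Step 2(a) is

$$H_i-N_{i-1}+e_{i-1}\ge\beta_i+mM .$$

There are at most $m$ block sizes, so the queue has at least $M/s$ blocks of size $s$. At least $M/s-1$ of them remain after Step 2(b). At that point $z-|R_i|$ is a multiple of $s$, and $s$ divides $M$, so Step 2(c) is possible. It ends with $|R_i|<M+m\le z$.

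Whenever Step 2(d) asks for a bundle, $|R_i|<\beta_i$. More than $mM$ records then remain in the queue, so a bundle exists. Since $|R_i|$ stays congruent to $z$ modulo $M$, the round ends with

$$|R_i|=z\ge\beta_i-2M\qquad\text{or}\qquad z<\beta_i-2M\le|R_i|<\beta_i-M . \tag{9}$$

Both alternatives give the induction claim. Finally, $|R_L|=|G_L|+e_{L-1}\ge k$.

ii) *Few records cross each link.* In passing from $g_0$ to $g$, the records crossing link $i$ are exactly those left in the queue after round $i$. By (8), their number is

$$H_i-N_i+e_i\le K:=mM+2m^2+2M .$$

Thus (6) gives $\Delta(g_0,g)^2\le LKW$. Together with (4), (7) and Lemma 2, this proves the first bound.

iii) *Under (C2), no block waits long.* Suppose that round $i$ is unsuccessful. Then $\{h,\dots,\beta_i\}$ misses a residue modulo $s$, so

$$e_{i-1}\le\beta_i-h\le m-2 .$$

Moreover $z<k$. Otherwise $k$ would be the only multiple of $s$ in $I$, and (C2) would make the round successful. In the first alternative of (9), we get $e_i=e_{i-1}+|G_i|-z>e_{i-1}$. In the second, $e_i>M>e_{i-1}$.

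Over consecutive unsuccessful rounds, the values $e_{i-1}$ therefore increase strictly within $\{0,\dots,m-2\}$. So any $m$ consecutive rounds include a successful one, which removes the first block of the queue.

A block that remains after its home round is among the first $K$ blocks of the queue, and later arrivals are placed behind it. Its final label thus exceeds its home by at most $mK$. Now (6) gives $\Delta(g_0,g)^2\le mK^2W$, and the second bound follows as before. □

**Theorem 1 (Upper bounds).** *For fixed $S$, Algorithm $\mu$-Upgrade runs in polynomial time and returns an $h$-upgrade $R$ of $P$ with*

$$SSE(R)=O(\varphi)\,\bigl(SSE(P)+SSE(Q)\bigr).$$

*If $k-h\ge m-1$, then*

$$SSE(R)\le SSE(P)+\Bigl(\sqrt{SSE(P)}+\sqrt{SSE(Q)}\Bigr)^2 . \tag{10}$$

**Proof:** If $k-h\ge m-1$, Lemma 1 i), (3) and (5) give an $h$-upgrade satisfying (10), which implies the first bound too.

Otherwise consider one component. Step 3(a) is used only if $\varphi=k$ or $k<k_0$. Step 3(b) is used only if $\varphi=\sqrt k$. In Step 3(c), either (C2) holds, or $\varphi=\sqrt k$ and $L<r$. Lemmas 3, 4 and 5 therefore give $D(g)^2=O(\varphi)D(f_0)^2$ in every case. Apply (3) and (5), and sum over the components. The running time is polynomial by Lemmas 1 and 2. □

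The algorithm can also be used when only the masked file $\mathbf X'$, with records $\bar x$, has been kept. By (1), the $SSE$ of an upgrade on $\mathbf X$ is $SSE(P)$ plus its $SSE$ on $\mathbf X'$. By (3), the optimal $k$-partition of $\mathbf X'$ costs at most $2(SSE(P)+OPT_k)$. So a $\sigma$-approximate $k$-partition of $\mathbf X'$ leads to an upgrade with loss $O(\sigma\varphi)(SSE(P)+OPT_k)$ on the original data.

## 5 The lower bounds

One univariate construction gives both unbounded orders.

**Lemma 6.** *Let $k\ge m^2$, and suppose that (C1) or (C2) fails. There is a univariate dataset whose classes of equal records form an $S$-partition $P$, such that $U_h(P)>(k-m)/4$ and*

$$OPT_k<\begin{cases}m^2&\text{if (C1) fails,}\\ m^2\lceil\sqrt k\rceil&\text{otherwise.}\end{cases}$$

**Proof:** Take a sequence of blocks, specified below, with $Lk$ records in total. Cut the corresponding sequence of records into consecutive groups $G_1,\dots,G_L$ of size $k$. Give all records of a block the value $i$ if its first record is in $G_i$.

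Every record of $G_i$ has value $i$, except for at most $m-1$ records of value $i-1$. Hence $OPT_k<mL$, and each of the values $1,\dots,L$ is taken by more than $k-m$ records.

In a partition with fewer than $L$ groups, one of these values is at distance at least $1/2$ from every centroid. Such a partition has $SSE>(k-m)/4$.

i) Suppose that $s\in S$ has no multiple in $I$. Use $k$ blocks of size $s$, so that $L=s\le m$. The size of any group in an $h$-upgrade is a multiple of $s$ and is at least $h$, so it exceeds $k$. There are thus fewer than $L$ groups.

ii) Otherwise (C2) fails for some $s,t\in S$. Then $s$ divides $k$, and $t\ne s$. Use $s$ blocks of size $t$. Follow each of them by $rk/s$ blocks of size $s$, except the last, which is followed by $rk/s-t\ge0$ such blocks. There are $srk$ records, so $L=sr\le mr$. The values of the blocks of size $t$ are at least $r$ apart.

If an $h$-upgrade puts two blocks of size $t$ in one group, its $SSE$ is at least $r^2/2\ge k/2$. If it does not, every group size is congruent to $0$ or to $t$ modulo $s$. By the choice of $s$ and $t$, sizes of the first kind are at least $k$, and sizes of the second kind exceed $k$. The second kind occurs, so there are again fewer than $L$ groups.

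Finally, move the blocks slightly to distinct values, keeping the records of each block equal. There are finitely many partitions and $SSE$ is continuous, so the strict inequalities persist. □

**Theorem 2 (Classification).** *For every fixed $S$ and all $2\le h\le k$, we have $\rho_S(h,k)=\Theta(\varphi)$.*

**Proof:** The upper bound is Theorem 1 with an optimal $Q$.

For the lower bound, first take as records the $n$ standard basis vectors of $\mathbb R^n$, with $n=mk$. By (2), a group of size $d$ has $SSE$ equal to $d-1$. For any $S$-partition $P$, we get $U_h(P)\ge n/2$, while $SSE(P)$ and $OPT_k$ are at most $n$. Thus $\rho_S(h,k)\ge1/4$. This settles the case $\varphi=1$ and all bounded values of $k$. Lemma 6, in which $SSE(P)=0$, settles the rest. □

**Corollary 1.** *The order of $\pi(h,k)$ is as shown in Table 1. The same orders hold when $P$ is the output of 2-$\mu$-Approx. The lower bounds hold for every 2-microaggregation algorithm with a finite approximation ratio.*

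**Proof:** Take $S=\{2,3\}$.

- For $h=k$, (C1) says that $6$ divides $k$. In that case (C2) fails with $s=2$ and $t=3$.
- For $h=k-1$, (C1) fails exactly when $k\equiv2\pmod3$. Condition (C2) holds, because $I$ contains both parities, and contains the residues $0$ and $2$ modulo 3 when 3 divides $k$.
- For $h\le k-2$, the set $I$ contains all residues modulo 2 and modulo 3, so both conditions hold.

The upper bounds follow from Theorem 2, since $SSE(P)\le2\,OPT_2\le2\,OPT_k$ for an optimal $P$ and, by [8], for the output of 2-$\mu$-Approx.

In the datasets of Lemma 6, $P$ is the only 2-partition with $SSE$ zero. Every algorithm with a finite ratio must therefore return it. For the constant entries and for bounded $k$, the basis vectors above give a ratio of at least $1/2$, whatever $P$ is. □

Repeated values are not essential here. Given an approximation ratio, spread the records within each block of Lemma 6 by a sufficiently small amount. By continuity, $P$ remains the only 2-partition within that ratio of the optimum, and the inequalities of the lemma still hold.

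Theorem 2 also covers a first release at any fixed level $\ell\ge2$. With $h=k$ and $S=\{\ell,\dots,2\ell-1\}$, the order is $\sqrt k$ if all these sizes divide $k$, and $k$ otherwise. With $h=k$ and $S=\{\ell\}$, it is $1$ if $\ell$ divides $k$, and $k$ otherwise. The square root appears only when blocks of different sizes coexist.

For the last row of Table 1 we can identify the limiting constant.

**Theorem 3 (Two records of slack).** *For $2\le h\le k-2$,*

$$(2+\sqrt2)\Bigl(1-\frac2h\Bigr)\le\pi(h,k)\le(2+\sqrt2)\,\frac{k+1}{k-1}.$$

**Proof:**

i) *Upper bound.* Split each group $G$ of an optimal $k$-partition uniformly at random into pairs, with one triple if $|G|$ is odd. By (2), a random subset of size $t$ has expected $SSE$ equal to $\frac{t-1}{|G|-1}SSE(G)$. The expected total for $G$ is thus $\frac{\lceil|G|/2\rceil}{|G|-1}SSE(G)$. With $\gamma=(k+1)/(k-1)$, it follows that $OPT_2\le(\gamma/2)\,OPT_k$. Inequality (10), with $m=3$, gives

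$$\pi(h,k)\le1+\gamma+\sqrt{2\gamma}\le(2+\sqrt2)\gamma .$$

ii) *Lower bound.* Choose $\alpha,\delta>0$ with $\alpha+\delta=1/2$ and $\alpha<\delta/\sqrt2$. On every edge of the cube $[0,1]^k$, place two records, one at distance $\delta$ from each end. Grouping the $k$ records next to each vertex shows that $OPT_k\le n\delta^2$.

The two records on an edge are at distance $2\alpha$, and all other pairs of records are farther apart. Indeed, records next to the same vertex are at distance $\sqrt2\,\delta$. Records next to different vertices differ by at least $2\alpha$ in every coordinate where those vertices differ, and their distance equals $2\alpha$ only if they share an edge.

By (2), a group of $d\ge2$ records has $SSE\ge2(d-1)\alpha^2\ge d\alpha^2$, with equality throughout only for the two records on an edge. So these pairs form the unique optimal 2-partition $P$.

The block centroids are the midpoints of the edges, and their squared distances are at least $1/2$. By (1) and (2), a union of $b\ge h/2$ blocks has $SSE$ at least

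$$2b\alpha^2+\frac{b-1}2\ \ge\ 2b\Bigl(\alpha^2+\frac14\Bigr)\Bigl(1-\frac2h\Bigr).$$

Summing over the groups of an upgrade, and using $1/4=(\alpha+\delta)^2$, we obtain

$$\pi(h,k)\ge\Bigl(1-\frac2h\Bigr)\frac{\alpha^2+(\alpha+\delta)^2}{\delta^2}.$$

As $\alpha/\delta$ tends to $1/\sqrt2$, the last fraction tends to $2+\sqrt2$. □

## 6 Conclusion

A 2-microaggregation that is optimal when released can be a poor basis for later $k$-anonymity. In the worst case, merging its groups loses a factor of order $k$, or of order $\sqrt k$ when 6 divides $k$. This loss is due to the last two records required in each group. By Theorem 3, when $n\ge k+2$, the best $k$-upgrade is within a small constant of $OPT_{k+2}$. Upgrading is therefore expensive only on datasets whose optimal loss rises sharply between levels $k$ and $k+2$.

Apart from Theorem 3, our constants have not been optimized and say little about small $k$. Two questions remain open: i) the exact values of $\pi(k,k)$ for the levels $k=3,\dots,6$ common in practice; ii) the leading constant of the $\sqrt k$ term.
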